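\documentclass[DIV12]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[pdfborder={0 0 0}]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\dom}{\mathrm{dom}}
\newcommand{\vars}{\mathrm{vars}}
\newcommand{\Goal}{\mathrm{Goal}}
\newcommand{\Adom}{\mathrm{Adom}}
\newcommand{\Reach}{\mathrm{Reach}}
\newcommand{\ki}{k_{\mathrm{I}}}
\newcommand{\kp}{k_{\mathrm{P}}}
\newcommand{\msg}[3]{[\,r,\ #1{\to}#2,\ #3\,]}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Evaluating Clique-Frontier-Guarded Datalog on Treelike Instances
via Direct Grounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

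\maketitle

\begin{abstract}
Amarilli, Bourhis, Monet, and Senellart proved that, over a fixed extensional
signature, clique-frontier-guarded Datalog with stratified negation can be
evaluated in time linear in the product of program size and instance size,
provided that the rule bodies have bounded size and the instance has bounded
treewidth. We give a short proof of this theorem, and of its provenance
version, that uses neither tree encodings nor automata. Two clause schemes,
instantiated at each bag of a tree decomposition, turn the program into an
equivalent propositional program. Guarded and unguarded negations are handled
by the same clauses, and it suffices to bound the number of variables in a
rule rather than its size.
\end{abstract}

\section{Introduction}

Evaluating a Datalog program on a database is intractable when both are part
of the input~\cite{AHV}. One can seek tractable cases by restricting the
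program, for example with guards~\cite{GGV}, or by restricting the database,
for example by bounding its treewidth~\cite{Courcelle}. Amarilli, Bourhis,
Monet, and Senellart~\cite{ABMS} do both. They introduce
\emph{clique-frontier-guarded Datalog} (CFG-Datalog), which contains monadic
Datalog, expresses all Boolean conjunctive queries, and allows arbitrary
stratified negation. Their main theorem is that, over a fixed extensional
signature, a program~$P$ of this language with body size~$\kp$ can be evaluated
on an instance~$I$ of treewidth~$\ki$ in time $f(\kp,\ki)\cdot|I|\cdot|P|$.

Their proof encodes $I$ as a labeled tree, translates $P$ to a stratified
alternating two-way automaton, and converts the automaton and the tree to a
cyclic circuit. Both conversions are verified by nested inductions. Moreover,
the translation is first carried out for guarded negation only. For the full
language, the program is rewritten, and the automaton is extended with
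directions, a policy for guessing values early, and sets of blocking elements.
This raises the question that we address here: \emph{Can the final
propositional object be written down directly?}

\paragraph{Contributions.}
We show that it can, with two clause schemes. The idea is to describe a
valuation of a rule as it is seen from each bag: a variable either has its
value in the bag, or points to the neighboring bag in whose direction the value
lies. There are few such \emph{views} at each bag, and views that agree across
all edges of the tree come from a single valuation. Our clauses pass views
along the edges, and check a literal at every bag that contains all its
arguments. If no bag does, the atom is false, because guardedness keeps all
derived facts inside bags. We therefore exclude this situation for positive
literals, and have nothing to check for negative ones.

The resulting proof consists of three short lemmas. It yields the main theorem
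of~\cite{ABMS} for the whole of CFG-Datalog, as well as their theorem on
provenance. It also gives an explicit bound: if each rule has at most $w\geq1$
variables, then evaluation takes time $O((\ki+4)^w\cdot|I|\cdot|P|)$ once a
tree decomposition has been computed, however many atoms the rules contain.
Apart from textbook facts, the only result that we use without proof is
Bodlaender's algorithm~\cite{Bodlaender}, which \cite{ABMS} also needs. The
translation to automata \cite[Theorem~41]{ABMS} is bypassed, and we do not
reprove it.

\paragraph{Outline.}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:existing} reviews
earlier work and what we borrow from it. Section~\ref{sec:cfg} states the main
theorem. We derive it from a translation result in
Section~\ref{sec:translation}, and treat provenance in
Section~\ref{sec:provenance}. The translation itself is proved in
Section~\ref{sec:proof}.

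\section{Preliminaries}
\label{sec:prelim}

\paragraph{Relational instances.}
We fix a finite relational signature~$\sigma$ of positive arity. An
\emph{instance}~$I$ is a finite set of facts $R(\mathbf a)$ with $R\in\sigma$.
We write $\dom(I)$ for the set of elements that occur in~$I$, and $|I|$ for the
number of facts, counted as at least~$1$ in time bounds.

\paragraph{Stratified Datalog.}
A \emph{program}~$P$ is a finite set of constant-free rules over the
\emph{extensional} relations of~$\sigma$ and further \emph{intensional}
relations, among them a nullary relation $\Goal$. A \emph{rule}~$r$ has the
form $H\leftarrow L_1\land\dots\land L_n$. Its \emph{head}~$H$ is an
intensional atom, each \emph{literal}~$L_j$ of its \emph{body} is an atom or a
negated atom, and all its variables $\vars(r)$ occur in the body. We write
$|r|$ and $|P|$ for the number of symbols in $r$ and~$P$.

All programs are \emph{stratified}: each relation has a \emph{stratum}
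in~$\mathbb N$, equal to~$0$ exactly for the extensional ones, such that the
stratum of a body atom is at most that of the head, and is smaller if the atom
is negated. The stratum of a rule is that of its head. Strata can be found in
linear time from the strongly connected components of the dependency graph, and
their choice does not affect the semantics~\cite[Section~15.2]{AHV}, which we
now recall.

Let $D\supseteq\dom(I)$ be a finite set. A \emph{valuation} of~$r$ is a map
$\mu\colon\vars(r)\to D$. For a set~$J$ of facts, extensional or intensional,
let
\[
  r(J)=\{\mu(H)\mid \mu\text{ is a valuation and }
  \mu(L_1),\dots,\mu(L_n)\text{ are true in }J\}.
\]
We call $J$ \emph{closed} under~$r$ if $r(J)\subseteq J$. Put $J_0=I$, and
obtain $J_i$ by adding to $J_{i-1}$ the least set of facts of stratum~$i$ that
makes it closed under all rules of stratum~$i$. The last of these sets is
denoted by $P_D(I)$. We let $P(I)=P_{\dom(I)}(I)$, and write $I\models P$ if
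$\Goal()\in P(I)$.

\paragraph{Fixed-parameter tractability.}
We use the standard RAM model, with elements, relations, and variables numbered
consecutively. An algorithm with inputs $I$ and~$P$ is \emph{FPT-bilinear} if
it runs in time $O(f\cdot|I|\cdot|P|)$, where $f$ is a computable function of
the parameters.

\paragraph{Treewidth.}
A \emph{tree decomposition} of~$I$ is a nonempty tree~$T$ with a \emph{bag}
$B_t\subseteq\dom(I)$ at each node~$t$, such that the elements of each fact lie
together in some bag, and $T_a=\{t\mid a\in B_t\}$ is nonempty and connected
for each $a\in\dom(I)$. Its \emph{width} is $\max_t|B_t|-1$. The
\emph{treewidth} of~$I$ is the least $k\in\mathbb N$ such that $I$ has a tree
decomposition of width at most~$k$.

\begin{theorem}[Bodlaender~\cite{Bodlaender}]
\label{thm:bodlaender}
There is a computable function~$g$ such that, from an instance~$I$ of
treewidth~$k$, one can compute in time $g(k)\cdot|I|$ a tree decomposition of
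width at most~$k$ with $O(|I|)$ nodes, all of degree at most~$3$.
\end{theorem}

The algorithm is applied to the graph that joins elements occurring in a common
fact. The last two properties follow from the usual normalization. Root the
tree, and merge into its parent every non-root node that is not the top of
some~$T_a$, which leaves at most $|\dom(I)|+1$ nodes. Then replace each node
having $d>2$ children by a path of $d$ copies, with one of these children
attached to each copy.

\section{Earlier Approaches to Tractability}
\label{sec:existing}

\paragraph{Restricted programs on all instances.}
Propositional Horn programs can be evaluated in linear time~\cite{DG}, so a
classical way to evaluate Datalog is to look for a small grounding. This works
for the guarded rules of Datalog LITE~\cite{GGV}. Zhao, Deep, Koutris, Roy, and
Tannen~\cite{ZDKRT} obtain small groundings by introducing auxiliary atoms
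along a tree decomposition of each \emph{rule}. We use auxiliary atoms in the
same spirit, but along a decomposition of the \emph{instance}.

\paragraph{Fixed queries on treelike instances.}
Every fixed monadic second-order query can be evaluated in linear time on
instances of bounded treewidth~\cite{Courcelle}. For subgraph isomorphism there
is a standard explicit dynamic program. In Eppstein's
presentation~\cite[Section~4]{Eppstein}, a state sends each pattern vertex to
the current bag or to one of two symbols, which stand for the two sides of the
tree. Our views and traces are an unrooted form of these states. The way in
which we pass them in both directions along each edge is that of acyclic join
processing~\cite{Yannakakis} and of Shafer--Shenoy propagation~\cite{SS}.

\paragraph{Restricted programs on treelike instances.}
Gottlob, Pichler, and Wei~\cite{GPW} evaluate quasi-guarded Datalog in bilinear
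time by grounding, with programs that have access to the decomposition.
Berwanger and Gr\"adel~\cite{BG} treat clique-guarded fixpoint logic, of
bounded width and alternation depth, by means of games.

The closest work is of course~\cite{ABMS}, whose conference
version~\cite{ABMSconf} covers a smaller language. We know of no proof of its
main theorem other than the one by automata. We keep two observations from
\cite[Section~8]{ABMS}, and prove them again: derived facts lie in bags, and a
negated atom that lies in no bag is therefore true. What we add is that the
standard dynamic program, written as clauses in which intensional facts are
left as unknowns, then suffices for the whole theorem.

\section{CFG-Datalog on Treelike Instances}
\label{sec:cfg}

We first recall the language and its parameter.

\begin{definition}[\cite{ABMS}]
A stratified program is in \emph{CFG-Datalog} if, in each rule, any two
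distinct variables of the head occur together in some positive body atom, which
may be extensional or intensional. Its \emph{body size} is the largest number
of literals in a body times the largest arity of an extensional or intensional
relation.
\end{definition}

\begin{example}
\label{exa:complement}
The following CFG-Datalog program has body size~$4$. It asks whether a target
can be reached from a source in the \emph{complement} of a graph~$E$:
\begin{gather*}
  \Reach(x)\leftarrow\mathrm{Src}(x),\qquad
  \Reach(y)\leftarrow\Reach(x)\land\lnot E(x,y),\\
  \Goal()\leftarrow\Reach(x)\land\mathrm{Tgt}(x).
\end{gather*}
The negation is unguarded. Even if $E$ is a path, the second rule can have
quadratically many satisfying valuations, so we cannot afford to list them.
\end{example}

Our goal is the following result, whose first sentence is Theorem~24
of~\cite{ABMS}.

\begin{theorem}
\label{thm:main}
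For CFG-Datalog programs~$P$ of body size~$\kp$ and instances~$I$ of
treewidth~$\ki$, one can decide whether $I\models P$ in FPT-bilinear time with
parameters $\kp$ and~$\ki$. More precisely, if each rule of~$P$ has at most
$w\geq1$ variables, one can compute $P(I)$ in time
\begin{equation}
  \label{eq:time}
  g(\ki)\cdot|I|+O\bigl((\ki+4)^w\cdot|I|\cdot|P|\bigr).
\end{equation}
\end{theorem}

The second claim implies the first: all variables of a rule occur in its body,
so we may take $w=\max(1,\kp)$.

\section{Translation to Ground Programs}
\label{sec:translation}

A \emph{ground program} is a stratified program over propositional atoms, that
is, nullary relations. We call its rules \emph{clauses}. In our ground programs
the atoms are facts, together with some auxiliary atoms, and the extensional
atoms are the $\sigma$-facts. Thus $G(I)$ is defined for a ground program~$G$
and an instance~$I$. It is computed by the usual counter algorithm.

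\begin{proposition}[cf.~\cite{DG}]
\label{prp:horn}
Given a ground program~$G$ and a set~$I$ of extensional atoms, with all atoms
numbered consecutively, one can compute $G(I)$ in time $O(|G|+|I|)$.
\end{proposition}

\begin{proof}
Process the strata in order. At stratum~$i$, discard the clauses of that
stratum that have a false literal of a lower stratum. Give each remaining one a
counter, set to its number of body literals of stratum~$i$, all of which are
positive. When a counter is zero, mark the head of the clause. When an atom is
first marked, go through its occurrences in these clauses and decrement their
counters. This marks exactly the least closed set, in time linear in the size
of the stratum.
\end{proof}

We can now state the translation result. It covers all subinstances at once,
which will be useful for provenance.

\begin{theorem}
\label{thm:translation}
Let $P$ be a CFG-Datalog program with at most $w\geq1$ variables per rule, let
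$I$ be an instance of treewidth~$\ki$, and let $D=\dom(I)$. In
time~\eqref{eq:time}, one can build a ground program~$G$ of size
$O((\ki+4)^w\cdot|I|\cdot|P|)$, and number its atoms and the facts of~$I$
consecutively, such that for every $I'\subseteq I$ the non-auxiliary atoms of
$G(I')$ are exactly the facts of $P_D(I')$.
\end{theorem}

We prove this in Section~\ref{sec:proof}. Theorem~\ref{thm:main} follows by
taking $I'=I$ and applying Proposition~\ref{prp:horn}.

\section{Provenance Cycluits}
\label{sec:provenance}

The same translation gives the provenance result of~\cite{ABMS}, because a
ground program can be read as a circuit with cycles.

\begin{definition}[\cite{ABMS}]
A \emph{stratified cycluit} is a directed graph of input gates (of
in-degree~$0$), AND gates, OR gates, and NOT gates (of in-degree~$1$), with one
gate designated as output. Each gate has a level in~$\mathbb N$, equal to~$0$
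exactly for the inputs. Levels do not decrease along wires, and they increase
along wires that enter a NOT gate. Given values for the inputs, the levels are
evaluated in order: first the NOT gates of a level, then its AND and OR gates
by least fixpoint.

The cycluit represents the \emph{provenance} of~$P$ on~$I$ if its inputs are
the facts of~$I$ and, for each $I'\subseteq I$, making exactly the inputs
in~$I'$ true makes the output true iff $I'\models P$.
\end{definition}

The following is Theorem~43 of~\cite{ABMS}.

\begin{theorem}
\label{thm:provenance}
For CFG-Datalog programs~$P$ of body size~$\kp$ and instances~$I$ of
treewidth~$\ki$, a stratified cycluit representing the provenance of~$P$ on~$I$
can be built in FPT-bilinear time with parameters $\kp$ and~$\ki$.
\end{theorem}

\begin{proof}
On a subinstance~$I'$, variables must range over $\dom(I')$ and not over
$D=\dom(I)$. So we add a fresh relation $\Adom$, placed below all other
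intensional relations, with a rule $\Adom(x_j)\leftarrow R(x_1,\dots,x_n)$ for
each $R\in\sigma$ and each position~$j$. In each original rule, we add
$\Adom(x)$ to the body for every variable~$x$. The resulting program~$P'$ is in
CFG-Datalog, it has size $O(|P|)$, and its rules have at most
$\max(\kp,\mathrm{arity}(\sigma))$ variables. As $\Adom$ evaluates to
$\dom(I')$, we have $I'\models P$ iff $\Goal()\in P'_D(I')$.

Apply Theorem~\ref{thm:translation} to $P'$ and~$I$ to obtain~$G$. Create an
input gate for each fact of~$I$, and an OR gate for every other atom of~$G$ and
for $\Goal()$, which is the output. For each clause, create an AND gate that
feeds the gate of its head and reads the gates of its body atoms, through a new
NOT gate when the atom is negated. The OR gate of an atom of stratum~$i$ has
level $i+1$, and the gates of a clause have the level of its head. This cycluit
is stratified, and its evaluation on~$I'$ is, level by level, the definition
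of $G(I')$.
\end{proof}

\section{Proof of Translation}
\label{sec:proof}

We now prove Theorem~\ref{thm:translation}. Compute a tree decomposition~$T$
of~$I$ by Theorem~\ref{thm:bodlaender}. We regard $T$ as unrooted, take its
nodes to be distinct from the elements of~$D$, and write $N_t$ for the set of
neighbors of a node~$t$.

\subsection{Locating Elements in the Tree}

For a node~$t$ and an element $a\in D$, we define $\pi_t(a)\in B_t\cup N_t$ by
\[
  \pi_t(a)=
  \begin{cases}
    a & \text{if } a\in B_t,\\
    \text{the neighbor of $t$ on the path from $t$ to $T_a$} & \text{otherwise.}
  \end{cases}
\]
We also record what can be seen from an edge $e=st$. Deleting $e$ divides $T$
into the \emph{side of~$s$} and the \emph{side of~$t$}. Let $o$ be an element
or a node, and put $T_o=\{o\}$ if it is a node. If $T_o$ contains both $s$
and~$t$, the \emph{trace} of~$o$ on~$e$ is $o^e=o$. Otherwise the connected
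set~$T_o$ lies within one side, and $o^e$ is the endpoint of~$e$ on that side.
For every edge $e=st$, we have
\begin{align}
  o^e&=\begin{cases} o&\text{if } o\in B_s\cup\{s\},\\ t&\text{otherwise,}\end{cases}
  &&\text{for } o\in B_t\cup N_t,
  \label{eq:trace}\\
  \pi_t(a)^e&=a^e &&\text{for } a\in D.
  \label{eq:commute}
\end{align}
Equation~\eqref{eq:trace} unfolds the definition. Equation~\eqref{eq:commute}
is trivial if $a\in B_t$. If $a\notin B_t$, then $T_a$ and the node $\pi_t(a)$
lie in the same component of $T-t$, and hence on the same side of~$e$.

We say that $e=st$ \emph{splits} a set~$X$ of elements and nodes if both $s$
and~$t$ belong to $\{o^e\mid o\in X\}$. The next two lemmas rest on one
pigeonhole argument. As a tree has fewer edges than nodes,
\begin{equation}
  \text{if every node chooses a neighbor, then some two nodes choose each other.}
  \tag{$*$}\label{eq:pigeon}
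\end{equation}
The first lemma is the classical Helly property of subtrees
(see~\cite{Gavril}).

\begin{lemma}
\label{lem:helly}
A set $X\subseteq D$ lies in a bag iff no edge splits it. In particular, $X$
lies in a bag if any two distinct elements of~$X$ share a bag.
\end{lemma}

\begin{proof}
Let $X\subseteq B_u$, and let $e=st$ be an edge, with $u$ on the side of~$t$.
Then no $a\in X$ has $a^e=s$, so $e$ does not split~$X$. If $X$ lies in no bag,
pick $a_t\in X\setminus B_t$ for each node~$t$. By~\eqref{eq:pigeon}, some edge
$e=st$ has $\pi_s(a_s)=t$ and $\pi_t(a_t)=s$. By~\eqref{eq:commute}, the traces
of $a_s$ and~$a_t$ on~$e$ are $t$ and~$s$. So $e$ splits $\{a_s,a_t\}$ and
hence~$X$, and the distinct elements $a_s$ and~$a_t$ share no bag.
\end{proof}

The second lemma says that descriptions which agree across edges describe a
single element.

\begin{lemma}
\label{lem:glue}
Let $o_t\in B_t\cup N_t$ be given for each node~$t$, such that $o_s^e=o_t^e$
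for each edge $e=st$. Then there is an $a\in D$ with $o_t=\pi_t(a)$ for
all~$t$.
\end{lemma}

\begin{proof}
No edge $st$ has $o_s=t$ and $o_t=s$, since their traces would differ. So
by~\eqref{eq:pigeon} there is a node~$u$ for which $o_u$ is an element
$a\in B_u$, and then $o_u=\pi_u(a)$. We continue by induction on the distance
to~$u$. Let $e=st$ be an edge, with $s$ closer to~$u$, and assume that
$o_s=\pi_s(a)$. By the hypothesis and~\eqref{eq:commute},
\[
  o_t^e=o_s^e=a^e=\pi_t(a)^e .
\]
This common trace is not~$t$, because $T_a$ contains~$u$, which is on the side
of~$s$. By~\eqref{eq:trace}, both $o_t$ and $\pi_t(a)$ are then equal to it.
\end{proof}

\subsection{The Ground Program}

\paragraph{Construction of $G$.}
Let $r$ be a rule with head~$H$. A \emph{view} of~$r$ at a node~$t$ is a map
$v\colon\vars(r)\to B_t\cup N_t$. Its trace on an edge~$e$ is the map
$v^e\colon x\mapsto v(x)^e$. The view is \emph{admissible} if, for each
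positive body atom~$A$, no edge incident to~$t$ splits $v(\vars(A))$. We write
$\beta(v)$ for the conjunction of the ground literals $v(L)$, taken over the
body literals~$L$ with $v(\vars(L))\subseteq B_t$.

The auxiliary atoms, called \emph{messages}, have the form $\msg{t}{s}{\tau}$,
where $st$ is an edge and $\tau$ is the trace of a view on that edge. For each
rule~$r$, node~$t$, and admissible view~$v$ of~$r$ at~$t$, the program~$G$
contains the clauses
\begin{align}
  \msg{t}{s}{v^{st}}&\leftarrow
  \beta(v)\land\bigwedge_{u\in N_t\setminus\{s\}}\msg{u}{t}{v^{ut}}
  &&\text{for each } s\in N_t,
  \tag{M}\label{eq:M}\\
  v(H)&\leftarrow
  \beta(v)\land\bigwedge_{u\in N_t}\msg{u}{t}{v^{ut}}
  &&\text{if } v(\vars(H))\subseteq B_t.
  \tag{H}\label{eq:H}
\end{align}
There are no other clauses. We give each fact the stratum of its relation, and
each message the stratum of its rule. Messages are never negated, so this
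stratifies~$G$.

\begin{example}
Let $r$ be the second rule of Example~\ref{exa:complement}, and let $T$ be a
path $s,t,u$ with bags $\{1,2\}$, $\{2,3\}$, $\{3,4\}$. We write maps on
$(x,y)$ as pairs. The valuation $(1,4)$ is seen from the three nodes as
$(1,t)$, $(s,u)$, and $(t,4)$. The clauses of these views include
\begin{gather*}
  \msg{s}{t}{(s,t)}\leftarrow\Reach(1),\qquad
  \msg{t}{u}{(t,u)}\leftarrow\msg{s}{t}{(s,t)},\\
  \Reach(4)\leftarrow\msg{t}{u}{(t,u)}.
\end{gather*}
None of them tests $\lnot E(1,4)$, which holds because $1$ and~$4$ share no
bag.
\end{example}

\paragraph{The clauses of a rule apply that rule.}
Call a fact \emph{local} if its elements lie together in some bag. For a
set~$J$ of facts, let $M_r(J)$ be the least set of messages such that
$J\cup M_r(J)$ is closed under the clauses~\eqref{eq:M} of~$r$.

\begin{lemma}
\label{lem:rule}
Let $r$ be a rule of~$P$ and let $J$ be a set of local facts. Then $r(J)$ is
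the set of heads of those clauses~\eqref{eq:H} of~$r$ whose bodies are true in
$J\cup M_r(J)$.
\end{lemma}

\begin{proof}
\emph{Forward direction.}
Let $\mu$ be a valuation that makes the body of~$r$ true in~$J$, and consider
the views $v_t=\pi_t\circ\mu$. By~\eqref{eq:commute}, the trace of~$v_t$ on an
edge~$e$ incident to~$t$ is $\mu^e\colon x\mapsto\mu(x)^e$. For each positive
body atom~$A$, the fact $\mu(A)$ is in~$J$ and hence local, so no edge splits
its elements by Lemma~\ref{lem:helly}. Thus each $v_t$ is admissible. Also,
$v_t(x)=\mu(x)$ whenever $v_t(x)\in B_t$, so each $\beta(v_t)$ is true in~$J$.
By induction on the number of nodes on the side of~$t$, the
clauses~\eqref{eq:M} now give $\msg{t}{s}{\mu^{st}}\in M_r(J)$ for all adjacent
$s$ and~$t$.

Any two distinct variables of~$H$ occur together in a positive body atom, so
any two distinct elements of $\mu(H)$ share a bag. By Lemma~\ref{lem:helly},
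some bag~$B_t$ contains them all. The clause~\eqref{eq:H} of~$v_t$ then has
head $\mu(H)$ and a true body.

\emph{Backward direction.}
Take a clause~\eqref{eq:H} of~$r$ with a true body, coming from a
view~$v_{t_0}$ at a node~$t_0$, and root $T$ at~$t_0$. Going down the tree, we
select at each node one clause whose body is true and contains a message from
each child. If the clause selected at~$t$ comes from the view~$v_t$ and $u$ is
a child of~$t$, then $\msg{u}{t}{v_t^{ut}}\in M_r(J)$, and we select at~$u$ a
clause~\eqref{eq:M} that derives this message. Its view~$v_u$ satisfies
$v_u^{ut}=v_t^{ut}$.

We obtain an admissible view~$v_t$ at every node, such that each $\beta(v_t)$
is true in~$J$ and adjacent views have the same trace on their common edge.
Lemma~\ref{lem:glue}, applied to each variable, gives a valuation~$\mu$ with
$v_t=\pi_t\circ\mu$ for all~$t$. In particular $v_{t_0}(H)=\mu(H)$. Now let $L$
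be a body literal, with atom~$A$.
\begin{itemize}
\item If $\mu(A)$ lies in a bag~$B_t$, then $\mu(L)$ is a conjunct of
$\beta(v_t)$, so it is true in~$J$.
\item Otherwise, some edge $st$ splits $\mu(\vars(A))$ by
Lemma~\ref{lem:helly}, and so it splits $v_t(\vars(A))$
by~\eqref{eq:commute}. As $v_t$ is admissible, $L$ must be negative. As
$\mu(A)$ is not local, it is not in~$J$. So $\mu(L)$ is again true in~$J$.
\end{itemize}
Hence $\mu(H)\in r(J)$.
\end{proof}

\paragraph{$G$ and $P$ derive the same facts.}
Fix $I'\subseteq I$. We show by induction on~$i$ that $G$ and~$P$, with
valuations ranging over~$D$, have derived the same facts from~$I'$ after
stratum~$i$, and that these facts are local. For $i=0$ both sets are~$I'$. For
$i>0$, let $J$ and~$J'$ be the sets of facts obtained after stratum~$i$ by $P$
and~$G$ respectively, and let $r$ range over the rules of stratum~$i$. Messages
of lower strata do not occur in the clauses of these rules, so we ignore them.

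The facts of~$J'$ are local, by the induction hypothesis and because the head
of a clause~\eqref{eq:H} is local. The set computed by~$G$ is closed under
\eqref{eq:M} and~\eqref{eq:H}, so it contains $M_r(J')$, and
Lemma~\ref{lem:rule} gives $r(J')\subseteq J'$. By minimality of~$J$, we have
$J\subseteq J'$. Hence the facts of~$J$ are local too. Since $r(J)\subseteq J$,
Lemma~\ref{lem:rule} shows that $J\cup\bigcup_r M_r(J)$ is closed under all
clauses of stratum~$i$. By minimality again, $J'\subseteq J$.

\paragraph{Time bound.}
As $|B_t\cup N_t|\leq\ki+4$, a rule~$r$ has at most $(\ki+4)^w$ views at each
of the $O(|I|)$ nodes. A view gives at most four clauses, of $O(|r|)$ symbols
each. We first mark, in time $O(\ki+1)$ per edge, the elements that its two
bags share. Then \eqref{eq:trace} is evaluated in constant time, so testing a
view for admissibility and writing its clauses takes time $O(|r|)$. Summing
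over rules, we write~$G$ in time $O((\ki+4)^w\cdot|I|\cdot|P|)$.

The atoms of~$G$ and the facts of~$I$ are written as strings of integers of
magnitude $O(|I|+|P|)$. Radix sort \cite[Section~3.2]{AHU} groups equal strings
in time linear in their total length plus this magnitude, which gives the
consecutive numbering within the same bound. This proves
Theorem~\ref{thm:translation}, and with it Theorems~\ref{thm:main}
and~\ref{thm:provenance}.\qed

\section{Conclusion}

We have shown that FPT-bilinear evaluation and provenance computation for
CFG-Datalog on treelike instances follow from the two clause schemes
\eqref{eq:M} and~\eqref{eq:H}. Each hypothesis has a single role in the proof.
Guardedness places the head of a rule application in a bag, stratification
makes the clauses of a stratum monotone, and the treewidth and the number of
variables bound the number of views.

Our construction writes the clauses of all admissible views, although many of
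them may never fire. It would be interesting to see whether generating them on
demand gives a practical algorithm.

\end{document}
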